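# Random Utility and Undiscounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether an undiscounted Markov decision process (MDP) with i.i.d. payoff shocks is a random utility model over state-action frequencies. That is, does it respond to payoffs like a population of deterministic optimizers with fixed random tastes? First, the answer is positive for every shock distribution only if actions do not affect transitions, and in Rust's engine replacement model it is negative for every shock distribution. Second, for logit shocks and almost every transition kernel, the only possible law of additive tastes has an explicit ratio of Gamma functions as its Fourier transform. This yields an exact criterion and, for timing problems, a sharp threshold. Finally, one Gumbel fixed effect per state turns every undiscounted logit model into a random utility model, and richer heterogeneity does the same for all shock distributions with enough moments.

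## Introduction

Rosaia [2021] shows that an undiscounted MDP behaves like a static choice among state-action frequencies, in the sense that agents maximize an average payoff minus a generalized entropy. Static discrete choice models have a second property: they describe a population in which everyone draws tastes once and picks the best alternative. This property is stronger than the first.¹ This paper asks whether undiscounted MDPs have it too. Equivalently, it asks whether long-run frequencies can reveal that shocks are redrawn every period.²

First, two answers are given that require no parametric assumption. The model is a random utility model for every shock distribution if and only if actions have no effect on transitions. It is one for no shock distribution as soon as some policy has two recurrent classes, as happens in engine replacement, entry and exit, and switching cost models.

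Second, the paper proves a transfer principle. If a population with i.i.d. shocks and a population without them have the same *distribution* of inclusive values in every static problem, they have the same frequencies in every undiscounted MDP. In particular, dynamic logit agents with one Gumbel fixed effect per state behave on average exactly like agents whose logit shocks are frozen forever.³

Third, the logit case is characterized. The candidate law of tastes is obtained by dividing the state effects out of the frozen shocks, and the question becomes whether the quotient is a probability. Linear programs give a sufficient and a necessary condition. These coincide when choices are made at a single state, and with three actions they reduce to the triangle inequality for the actions' durations.

Finally, a single population without i.i.d. shocks is shown to be compatible with *every* shock distribution satisfying a moment bound. So if heterogeneity is unrestricted, aggregate frequencies need not identify the shock distribution, even when they are observed for all payoffs and all transition kernels.⁴

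Section 1 sets up the question, and Sections 2 to 5 present these four results in order. Longer proofs are collected in the Appendix.

---

¹ For static models see Hofbauer and Sandholm [2002] and Feng et al. [2017].

² Rosaia [2021, footnote 13] remarks that i.i.d. shocks typically create complementarities between frequencies. Neu et al. [2017], Mai and Jaillet [2020] and Yao and Zhang [2026] study regularized MDPs, the last two relating them to shocks that are redrawn every period. With deterministic transitions and a terminal state, dynamic logit is a static logit over paths [Fosgerau et al., 2013]. That argument does not apply here.

³ The closest result is an observation of Comets, recorded by Corwin [2023]: last passage times with Gumbel edge weights have the law of a log-gamma polymer free energy. Brunet and Derrida [2004] use the same property of the Gumbel law. Those arguments proceed by induction along an acyclic graph, and Corwin asks for extensions. Theorem 2 allows cycles, random transitions and other shocks, and it covers policies as well as values. For general Gibbs distributions, low-dimensional Gumbel perturbations give approximations and bounds [Papandreou and Yuille, 2011; Hazan and Jaakkola, 2012].

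⁴ Kasahara and Shimotsu [2009] and Bunting [2022] identify persistent heterogeneity from panel data. The idea of making a signed kernel positive by convolution is due to Ruzsa and Székely [1983].

## 1 Undiscounted MDPs and random utility

### 1.1 Environment

States $x\in X$ and actions $a\in A$ are finite in number. A non-empty set $A(x)\subseteq A$ is available at $x$, and $S$ is the set of feasible pairs $(a,x)$. Call $x$ a *decision state* if $|A(x)|\ge2$, and suppose there is at least one. Choosing $a$ at $x$ pays $u(a,x)+\epsilon(a)$, and the next state has law $T(a,x)=T(\cdot|a,x)$. The vector $\epsilon$ is drawn afresh from $F$ in each period. Agents maximize their long-run average payoff.

**Assumption 1.** *$F$ has a density, full support and a finite mean.*

**Assumption 2.** *Every state can be reached from every other state under some sequence of actions.*

For $\theta\in\mathbb R^S$ write $\theta(x)=(\theta(a,x))_{a\in A(x)}$ and $\theta_X(x)=\sum_a\theta(a,x)$. The static inclusive value at $x$ is
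$$w_x(q)=\mathrm E\max_{a\in A(x)}[q(a)+\epsilon(a)].$$
Its conjugate $w_x^*$ is continuous on the simplex. Let $M$ be the polytope of stationary state-action frequencies. Its set $M_0$ of vertices consists of the *pure* frequencies, each carried by one recurrent class of a deterministic policy.

I use the following results of Rosaia [2021, Proposition 1, Theorem 2 and Corollary 2]. Fix a state $x_0$. For each $u$, exactly one pair $(g,V)$ with $V(x_0)=0$ solves
$$g+V(x)=w_x\big((u(a,x)+T(a,x)\cdot V)_a\big)\quad\text{for all }x.\tag{1}$$
The gradients of the $w_x$ at these points are the choice probabilities $\sigma$, which are positive. The value $W(u)=g$ is continuously differentiable. Its gradient $\mu(u)$ is the stationary frequency of $\sigma$, and it solves
$$W(u)=\max_{\mu\in M}\Big[\mu\cdot u-\sum_x\mu_X(x)\,w_x^*\big(\mu(x)/\mu_X(x)\big)\Big].\tag{2}$$

In the *mixed model* $(F,G)$, each agent has payoffs $u+\zeta$, where the fixed effect $\zeta\in\mathbb R^S$ has law $G$. The aggregate frequency is $\mu(u;G)=\mathrm E\,\mu(u+\zeta)$. The *homogeneous* model has $\zeta=0$.

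### 1.2 Random utility over frequencies

**Definition 1.** The model is a *random utility model* (RUM) if there is a random vector $(\xi_\nu)_{\nu\in M_0}$ such that, for every $u$, the maximizer of $\nu\cdot u+\xi_\nu$ over $M_0$ is almost surely unique and has expectation $\mu(u;G)$. It is a *linear* RUM if one can take $\xi_\nu=\nu\cdot\eta$ for a random $\eta\in\mathbb R^S$.

In words, a linear RUM is a mixed model with no i.i.d. shocks. An agent without such shocks has value $W^0(u)=\max_{\nu\in M}\nu\cdot u$. Let $\mu^0(u)$ be the maximizer, with ties broken by a fixed ordering of $M_0$.

### 1.3 Notation

For $p=(g,V)$ with $V(x_0)=0$, define $Bp\in\mathbb R^S$ by
$$(Bp)(a,x)=g+V(x)-T(a,x)\cdot V .$$
The orthogonal complement of the range of $B$ is
$$\Theta=\Big\{\theta\in\mathbb R^S:\ \sum_{a,x}\theta(a,x)=0,\quad \theta_X(y)=\sum_{a,x}\theta(a,x)T(y|a,x)\ \text{ for all }y\Big\}.$$
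Since $M$ contains a strictly positive vector, $\Theta$ is the span of $M-M$. Both $\mu(u)$ and $\mu^0(u)$ depend only on the projection of $u$ on $\Theta$.

For $\theta\in\mathbb R^S$, let $L(\theta)$ be the matrix with entries $\sum_a\theta(a,x)[1\{x=y\}-T(y|a,x)]$. Let $D_x(\theta)$ be its determinant after deleting row and column $x$, and define
$$D(\theta)=\sum_xD_x(\theta),\qquad Q(\theta)=\big(\theta(a,x)D_x(\theta)\big)_{(a,x)\in S}.$$
A deterministic policy $\pi$ is identified with its vector of choice probabilities, and $\theta^\pi=\prod_x\theta(\pi(x),x)$.

## 2 Obstacles to random utility

Random utility has a simple testable implication.

**Lemma 1.** *In a RUM, the frequency of $(a,y)$ is non-increasing in $u(b,y)$ for every $b\ne a$.*

*Proof.* If a rise in $u(b,y)$ moves an agent from $\nu$ to $\nu'$, then $\nu'(b,y)>\nu(b,y)\geq 0$. Since $\nu'$ is pure, $\nu'(a,y)=0$. □

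With i.i.d. shocks there is an opposing force. Improving $b$ draws agents to state $y$, and once there they sometimes choose $a$. The first part of the next result shows that this force can dominate whenever it is present. The second part describes an obstacle that no distribution overcomes.

**Theorem 1.** *Consider the homogeneous model.*

*i) Let $A(x)=A$ for all $x$. The model is a RUM for every $F$ if and only if $T(a,x)$ does not depend on $a$.*

*ii) If some deterministic policy has two recurrent classes, the model is a RUM for no $F$.*

The idea behind ii) is that i.i.d. shocks average out when an agent compares two disjoint recurrent classes. A RUM would then need all agents to agree on that comparison. This would create a kink in $W$, which has none.

**Example.** In the engine replacement model of Rust [1987], take a policy that replaces at the lowest mileage and keeps the engine at the highest. Both states are then absorbing. Hence the undiscounted model is not a RUM, whatever the distribution of shocks. The same holds in any model where agents can stay put in two different states.

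## 3 Freezing the shocks

Consider an agent who has followed her optimal choice probabilities since the infinite past. Her *last-choice policy* assigns to each state the action she took on her most recent visit there, including the present one. For an agent without i.i.d. shocks, the *optimal policy* means the one attaining the maxima in her Bellman equation. By Lemma 2 in the Appendix, it is unique for almost all payoffs.

**Theorem 2.** *Let $\zeta,\eta\in\mathbb R^S$ be random vectors, each with independent components across states, and let $\eta$ have a density. Suppose that, for every $x$ and $q\in\mathbb R^{A(x)}$,*
$$w_x(q+\zeta(x))\ \overset{d}{=}\ \max_a\,[q(a)+\eta(a,x)].\tag{3}$$
*Then, for every kernel $T$ and every $u$:*

*i) $\mathrm E\,\mu(u+\zeta)=\mathrm E\,\mu^0(u+\eta)$;*

*ii) the value and last-choice policy of an agent with payoffs $u+\zeta$ and shocks $F$ have the same joint law as the value and optimal policy of an agent with payoffs $u+\eta$ and no shocks.*

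Condition (3) is static and does not involve $T$. The result is not immediate, because continuation values depend on the tastes at every state and agents select into states according to those tastes. The proof shows that these two effects cancel: the Jacobian of the Bellman equation is the normalizing constant of the stationary distribution.

Suppose $F$ is a generalized extreme value distribution, such as logit or nested logit [McFadden, 1978]. Its marginal on $A(x)$ has distribution function $\exp(-\Lambda_x(e^{-z}))$ with $\Lambda_x$ homogeneous of degree one. Then $\max_a[q(a)+\epsilon(a)]$ has the law of $w_x(q)$ plus a standard Gumbel variable minus its mean. This is (3), so Theorem 2 gives the following.

**Corollary 1.** *Let $F$ be a generalized extreme value distribution. Let $\omega(a,x)=\omega_x$, where the $\omega_x$ are independent standard Gumbel variables centered to have mean zero. Let $\bar\epsilon\in\mathbb R^S$ consist of one independent draw from $F$ for each state. Then, for all $T$ and $u$,*
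$$\mathrm E\,\mu(u+\omega)=\mathrm E\,\mu^0(u+\bar\epsilon)\qquad\text{and}\qquad W(u+\omega)\overset d=W^0(u+\bar\epsilon).$$

In words, fixed effects that do not even distinguish between actions are enough to remove both obstacles of Section 2.

**Example.** Let actions select the next state and let $F$ be logit. Then $W(u)$ is Euler's constant plus the logarithm of the spectral radius of the matrix $(e^{u(y,x)})_{x,y}$. So, for any irreducible non-negative matrix $P$ and independent unit exponentials $E_x$ and $E_{xy}$,
$$\text{spectral radius of }\Big(\frac{P_{xy}}{E_x}\Big)_{x,y}\ \overset d=\ \max_{\text{cycles }C}\Big(\prod_{(x,y)\in C}\frac{P_{xy}}{E_{xy}}\Big)^{1/|C|}.$$
In particular, the maximum cycle mean of an $n\times n$ matrix of independent standard Gumbel variables has exactly the law of $\log\sum_{x=1}^n1/E_x$.

## 4 The logit model

In this Section $F$ is the standard logit distribution.

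### 4.1 An exact criterion

A standard Gumbel variable satisfies $\mathrm Ee^{-s\epsilon}=\Gamma(1+s)$. Dividing the state effects out of Corollary 1 therefore leads to
$$\Phi(\theta)=\prod_{x}\frac{\prod_{a\in A(x)}\Gamma(1+\theta(a,x))}{\Gamma(1+\theta_X(x))}.$$
Only decision states contribute to this product.

**Definition 2.** $T$ is *non-degenerate* if $M$ is a simplex, or if $Q(\theta)\ne0$ for some $\theta\in\Theta$.

For any action sets, almost every kernel is non-degenerate (Lemma 3 in the Appendix).

**Theorem 3.** *The mixed logit model with fixed effects $\zeta\sim G$ is a linear RUM if*
$$\theta\mapsto\Phi(i\theta)\,\mathrm Ee^{-i\theta\cdot\zeta}\tag{4}$$
*is positive definite on $\Theta$. If $T$ is non-degenerate, this condition is also necessary, and in any representation $\mathrm Ee^{-i\theta\cdot\eta}$ equals (4) on $\Theta$.*

### 4.2 Linear programming conditions

Let $S^*$ be the set of feasible pairs at decision states. For a decision state $x$ define
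$$r(x)=\min\Big\{\sum_{j\in S^*}c_j:\ c\in\mathbb R_+^{S^*},\ \ \sum_{j\in S^*}c_j\theta_j=\theta_X(x)\ \text{ for all }\theta\in\Theta\Big\}.$$
In words, $r(x)$ is the smallest total of non-negative bonuses on choices that affects behavior exactly as a unit bonus for being at $x$. It is zero when agents cannot influence how often they visit $x$. By linear programming duality,
$$r(x)=\max\{-\theta_X(x):\ \theta\in\Theta,\ \theta\ge-1\text{ on }S^*\}.\tag{5}$$

**Theorem 4.** *i) If $\sum_xr(x)\le1$, the homogeneous logit model is a linear RUM.*

*ii) If $T$ is non-degenerate and $r(x)>1$ for some $x$, it is not. Neither is any mixed logit model whose fixed effects have exponential moments of all orders.*

Part ii) shows that the exponential tail of $\omega$ in Corollary 1 matters. Take two states, with actions "stay" and "switch". Then $M$ is a triangle, and (5) gives $r(x)=2$. So neither Gaussian fixed effects nor finitely many types make this model a RUM, although Gumbel state effects do.

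### 4.3 Examples

The two conditions of Theorem 4 meet when there is a single decision state. An instance is a firm that repeatedly picks one of several projects of different durations.

**Corollary 2.** *Suppose there is one decision state, with $n$ actions, and let $\ell_a$ be the expected time to return to it after action $a$. The homogeneous logit model is a RUM if and only if*
$$\sum_a\ell_a\ \ge\ (n-1)\max_a\ell_a .$$

Thus durations $(1,1,2)$ give a random utility model, and durations $(1,1,3)$ do not.

With many decision states, Theorem 4 determines up to a factor $|A|/(|A|-1)$ how much control over transitions is always compatible with a linear RUM.

**Corollary 3.** *Let $A(x)=A$ for all $x$, let $|X|\ge2$, and let $\rho$ be a distribution on $X$ with full support. Consider the kernels with $T(a,x)\ge(1-\delta)\rho$ for all $(a,x)$. If $\delta\le1/(|A||X|)$, the homogeneous logit model is a linear RUM for all of them. If $\delta>1/((|A|-1)|X|)$, this fails for some of them.*

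So, in contrast with Theorem 1, the logit model is a RUM on an open set of kernels in which actions matter. When $\max_xr(x)\le1<\sum_xr(x)$, Theorem 3 still applies, but I do not have a finite test. Nor do I classify non-linear representations beyond Theorem 1 and Corollary 2.

## 5 Arbitrary shock distributions

Corollary 1 relies on extreme value shocks. If fixed effects may depend on the action, only a moment bound is needed, and the resulting RUM can be the same for all $F$.

**Theorem 5.** *For every $K>0$ there is a density on $\mathbb R^A$ with the following property. Let $\eta$ consist of one independent draw from it for each state. For every $F$ with $\mathrm E\|\epsilon\|^{2|A|+4}\le K$, there is a density on $\mathbb R^A$ such that, if $\zeta$ is drawn from it in the same way,*
$$\mathrm E\,\mu(u+\zeta)=\mathrm E\,\mu^0(u+\eta)\qquad\text{and}\qquad W(u+\zeta)\overset d=W^0(u+\eta)$$
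*for all state spaces, action sets $A(x)\subseteq A$, kernels and payoffs. If $F$ has mean zero, so does $\zeta$.*

In words, an analyst facing this population could vary payoffs, transitions and choice sets at will, and observe both aggregate frequencies and the distribution of welfare. She could still not reject any of these shock distributions, nor the absence of i.i.d. shocks. This shows why some restriction on $(F,G)$ is needed in the mixed model of Rosaia [2021, Section 6.1], where both are taken as known.

## A Preliminaries

### A.1 Markov chains

Let $\sigma$ be a system of choice probabilities, with transition matrix $T^\sigma=I-L(\sigma)$. By the matrix-tree theorem, $D_x(\sigma)$ is the total weight of the spanning trees directed towards $x$, where the weight of a tree is the product of its transition probabilities. So $D(\sigma)>0$ exactly when there is one recurrent class. In that case the stationary distribution is $D_x(\sigma)/D(\sigma)$, and the stationary frequency is $\mu^\sigma=Q(\sigma)/D(\sigma)$. Otherwise $Q(\sigma)=0$.

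For a stationary irreducible chain, the most recent exits from all states other than the current one form a spanning tree. Its probability is proportional to its weight [Anantharam and Tsoucas, 1989].

Two consequences will be used. First, $Q$ is linear in each block $\theta(x)$, so
$$Q(\theta)=\sum_{\pi:\,D(\pi)>0}D(\pi)\,\theta^\pi\mu^\pi .\tag{6}$$
Second, consider the linear map
$$J_\sigma p=\big(\sigma(x)\cdot(Bp)(x)\big)_x=g\mathbf 1+L(\sigma)V.$$
Its matrix is $L(\sigma)$ with column $x_0$ replaced by ones. The rows of $L(\sigma)$ sum to zero, so all cofactors in row $x$ equal $D_x(\sigma)$. Hence $\det J_\sigma=D(\sigma)$. Taking $\sigma$ positive shows that $B$ is injective.

### A.2 Agents without shocks

For a deterministic policy $\pi$, let $C_\pi$ be the cone of vectors $Bp-s$ with $s\ge0$ and $s(\pi(x),x)=0$ for all $x$. These are the payoffs for which $\pi$ attains the maxima in the Bellman equation without shocks.

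**Lemma 2.** *The cones $C_\pi$ with $D(\pi)>0$ partition $\mathbb R^S$ up to a null set. On the interior of $C_\pi$, $W^0(Bp-s)=g$ and $\mu^0(Bp-s)=\mu^\pi$.*

*Proof.* Under Assumption 2 the Bellman equation without shocks has a solution for all payoffs [Puterman, 1994, Chapter 9], so the cones cover $\mathbb R^S$. The map $(p,s)\mapsto Bp-s$ has determinant $\pm D(\pi)$. Hence cones with $D(\pi)=0$ are null, and the interior of any other is given by $s>0$ off $\pi$. There $\nu\cdot(Bp-s)=g-\nu\cdot s$ for $\nu\in M$, which proves the second statement.

Suppose that $Bp-s=Bp'-s'$ is interior to both $C_\pi$ and $C_{\pi'}$. Then $g=g'$, and $d=V'-V$ satisfies
$$d(x)-T(a,x)\cdot d=s'(a,x)-s(a,x).$$
At a maximizer $x$ of $d$, take $a=\pi'(x)$. The left side is non-negative and the right side is non-positive, so both vanish, and the set of maximizers is closed under $\pi'$. At a minimizer, take $a=\pi(x)$. Both sides vanish again, so $\pi'(x)=\pi(x)$, and the set of minimizers is also closed under $\pi'$. Since $\pi'$ has one recurrent class, the two sets meet. Thus $d$ is constant, $s=s'$ and $\pi=\pi'$. □

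For each $x$, let $\phi_x$ be a Schwartz function on $\mathbb R^{A(x)}$, or the convolution of a probability with a Gaussian density. Let $H_x(z)=\int_{y\le z}\phi_x(y)\,dy$. Substitute $u+\eta=Bp-s$ and integrate over $s$. For bounded $f$ and $D(\pi)>0$ this gives
$$\int_{u+\eta\in C_\pi}f(W^0(u+\eta))\prod_x\phi_x(\eta(x))\,d\eta=D(\pi)\int f(g)\prod_x\partial_{\pi(x)}H_x\big((Bp-u)(x)\big)\,dp.\tag{7}$$

**Lemma 3.** *i) If $T$ is non-degenerate and $\mathrm E\mu^0(u+\eta)=\mathrm E\mu^0(u+\eta')$ for all $u$, then the projections of $\eta$ and $\eta'$ on $\Theta$ have the same law.*

*ii) Almost every kernel is non-degenerate.*

*Proof.* i) If $M$ is a simplex, the aggregate frequency determines the probability of choosing a given vertex $\nu_0$. As $u$ varies, this gives almost everywhere the distribution function of $((\nu-\nu_0)\cdot\eta)_{\nu\ne\nu_0}$, and hence the law of the projection.

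Otherwise, take $H_x(z)=e^{-|z|^2/2}$ and $f=1$ in (7). Multiply by $\mu^\pi$ and sum, using (6):
$$k(u):=\int\mu^0(u+y)\prod_x\phi_x(y(x))\,dy=\int\big[Q(\partial)e^{-|\cdot|^2/2}\big](Bp-u)\,dp.$$
The right side integrates a Schwartz function along $\Theta^\perp$. So the Fourier transform of $k$ restricted to $\Theta$ is a non-zero constant times $Q(\theta)e^{-|\theta|^2/2}$. By hypothesis $\mathrm Ek(u+\eta)=\mathrm Ek(u+\eta')$ for all $u$. Hence the characteristic functions of $\eta$ and $\eta'$ agree at all $\theta\in\Theta$ with $Q(\theta)\ne0$. These points are dense in $\Theta$, because $Q$ is a non-zero polynomial there.

ii) Take a kernel in which one action per state moves along a cycle through all states, and one further action at one state stays put. Let $v$ equal $1$ on the cycle, $-|X|$ on the further action, and $0$ elsewhere. Then $v\in\Theta$ and $Q(v)=v\ne0$. The projection of $v$ on $\Theta$ is a rational function of $T$, and so is $Q$ evaluated at that projection. This function is not identically zero, so it is non-zero almost everywhere. □

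### A.3 Characteristic functions

Besides Bochner's theorem, I use three standard facts.

(a) If an integrable function $k$ has a Fourier transform without zeros, and $k*\psi=0$ for a bounded measurable $\psi$, then $\psi=0$ almost everywhere. This is Wiener's theorem [Rudin, 1991, Chapter 9].

(b) Suppose $\mathrm Ee^{sY}$ agrees, for imaginary $s$, with a function analytic on an open vertical strip containing the imaginary axis. Then it is finite and agrees with that function on the whole strip [Lukacs, 1970, Theorem 7.1.1].

(c) For $\alpha,\beta>0$, the function $t\mapsto\Gamma(\beta+i\alpha t)/\Gamma(\beta)$ is an infinitely divisible characteristic function with no Gaussian part. Its Lévy density at $-y<0$ is
$$\frac{e^{-\beta y/\alpha}}{y(1-e^{-y/\alpha})}.$$
So a ratio of products of such functions is positive definite if the total Lévy density of the numerator dominates that of the denominator. Janson [2010] surveys laws with transforms of this type.

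## B Proofs

### B.1 Proof of Theorem 1

*Part i).* If transitions do not depend on actions, state frequencies are fixed and agents maximize $u(a,x)+\epsilon(a)$ at each state. The model is then a linear RUM with $\eta(x)\sim F$.

Conversely, suppose $\Delta=T(a',x')-T(a'',x')\neq0$ for some $a',a'',x'$. Let $F$ have density proportional to
$$e^{-|\epsilon|^2}\prod_{a<b}(\epsilon(a)-\epsilon(b))^2.$$
Its inclusive value $w$ is smooth, with Hessian form $v\mapsto\sum_{a<b}h_{ab}(q)(v(a)-v(b))^2$. Here $h_{ab}(q)$ is the integral of the density over the set where $a$ and $b$ tie for the maximum. So the Hessian is zero when $q$ is constant. When the coordinates of $q$ are distinct, it is positive on every non-constant $v$.

For positive $\sigma$ and a state $y$, let $(g^y,V^y)=J_\sigma^{-1}\mathbf 1_y$, where $\mathbf 1_y$ is the indicator of $y$. Since $J_\sigma^{-1}\mathbf 1=(1,0)$, the vectors $V^y$ with $y\ne x'$ span $\{V:V(x_0)=0\}$. As $\Delta$ sums to zero, for uniform $\sigma$ we can fix $y\ne x'$ with $\Delta\cdot V^y\ne0$.

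Choose $u(y)$ constant, and for $x\ne y$ choose $u(x)$ nearly constant with distinct coordinates. Normalize these so that $w(u(x))=0$ for all $x$. Then $(g,V)=0$ solves (1). The resulting $\sigma$ is nearly uniform, so $\Delta\cdot V^y\ne0$ still holds.

Let a dot denote the derivative in $u(b,y)$. It exists by the implicit function theorem, since $J_\sigma$ is invertible. Differentiating (1) gives
$$\dot g\mathbf 1+L(\sigma)\dot V=\sigma(b,y)\mathbf 1_y,$$
so $\dot V=\sigma(b,y)V^y$. Put $v_x=(T(a,x)\cdot\dot V)_a$. Then $\dot\sigma(y)=0$, and $\dot\sigma(x)=\nabla^2w(u(x))v_x$ for $x\ne y$. Now differentiate the stationarity condition $\mu_X'L(\sigma)=0$ and multiply by $\dot V$:
$$\sigma(b,y)\,\dot\mu_X(y)=\sum_{x\ne y}\mu_X(x)\,v_x'\nabla^2w(u(x))\,v_x .$$
This is positive because $v_{x'}$ is not constant. Hence $\dot\mu(a,y)=\sigma(a,y)\dot\mu_X(y)>0$ for $a\ne b$. By Lemma 1 the model is not a RUM.

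*Part ii).* Let $\nu_1,\nu_2$ be the pure frequencies of the two classes, with supports $S_1,S_2\subseteq S$. The elements of $M$ supported on $S_1\cup S_2$ form the segment $[\nu_1,\nu_2]$. On this segment the entropy term in (2) is affine, because the two classes share no state.⁵

Let $u^{t,R}$ equal $t$ on $S_1$, $0$ on $S_2$ and $-R$ elsewhere. As $R\to\infty$, every limit point of $\mu(u^{t,R})$ lies on the segment and maximizes the objective of (2) there. So there is a $t_0$ such that $\mu(u^{t,R})$ tends to $\nu_1$ for $t>t_0$, and to $\nu_2$ for $t<t_0$.

In a RUM, the limit is $\nu_2+(\nu_1-\nu_2)\Pr[\xi_{\nu_2}-\xi_{\nu_1}<t]$ for all but countably many $t$. Therefore $\xi_{\nu_2}-\xi_{\nu_1}=t_0$ almost surely. At $u^{t_0,R}$ with $R$ large, $\nu_1$ and $\nu_2$ then tie for the maximum with positive probability, contrary to Definition 1. Allowing ties would not help, since the frequency would jump at $t_0$ whereas $\mu$ is continuous. □

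⁵ The strict convexity stated in Rosaia [2021, Theorem 2] should thus be read as applying to frequencies of full support. The results quoted in Section 1.1 are not affected.

### B.2 Proof of Theorem 2

I first compute the law of the last-choice policy for given positive $\sigma$. Given the path of states up to the present, actions are independent. A move from $x$ to $y$ was made by action $a$ with probability $\sigma(a,x)T(y|a,x)/T^\sigma(y|x)$, and the current action has law $\sigma$. Combine this with the law of the tree of last exits in Section A.1, and sum over trees. The last-choice policy equals $\pi$ with probability
$$P(\pi|\sigma)=D(\pi)\sigma^\pi/D(\sigma).$$
By (6), $\sum_\pi P(\pi|\sigma)\mu^\pi=\mu^\sigma$. So both parts of the Theorem follow if, for all bounded continuous $f$ and all $\pi$ with $D(\pi)>0$,
$$\mathrm E\big[f(W(u+\zeta))\,P(\pi|\sigma(u+\zeta))\big]=\mathrm E\big[f(W^0(u+\eta))\,1\{u+\eta\in C_\pi\}\big].\tag{8}$$

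Add to both $\zeta$ and $\eta$ an independent $N(0,\delta I)$ vector. This preserves (3). As $\delta\to0$, the left side of (8) converges by continuity. The right side converges because $\eta$ has a density, so that its perturbation converges in total variation. It therefore suffices to prove (8) after this smoothing.

We can now write $\zeta(x)=y(x)+t_x\mathbf 1$, where $t_x$ is the average of the Gaussian coordinates at $x$. The variables $t_x$ and $y(x)$, $x\in X$, are all independent. Let $k_x$ be the density of $t_x$, and let $H_x$ be the distribution function of $\eta(x)$. By (3) with $q=-z$,
$$H_x(z)=\Pr[t_x\le-w_x(y(x)-z)].$$
Differentiating,
$$\partial_aH_x(z)=\mathrm E\big[k_x(-w_x(y(x)-z))\,\partial_aw_x(y(x)-z)\big].\tag{9}$$

Fix $y$ and put $z=Bp-u$. Equation (1) for payoffs $u+\zeta$ reads
$$t_x=-w_x(y(x)-z(x))\quad\text{for all }x,$$
and the choice probabilities are $\sigma(x)=\nabla w_x(y(x)-z(x))$. Since (1) has exactly one solution for every $t$, the map $p\mapsto t$ is a bijection. It is continuously differentiable with derivative $J_\sigma$, whose determinant is $D(\sigma)>0$.

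Changing variables from $t$ to $p$ therefore cancels the denominator of $P(\pi|\sigma)$. The left side of (8) becomes
$$D(\pi)\int f(g)\;\mathrm E\prod_x\Big[k_x\big(-w_x(y(x)-z(x))\big)\,\partial_{\pi(x)}w_x\big(y(x)-z(x)\big)\Big]\,dp.$$
For fixed $p$ the factors are independent. By (9), the expectation equals $\prod_x\partial_{\pi(x)}H_x(z(x))$. By (7), the whole expression is the right side of (8). □

### B.3 Proof of Theorem 3

Take $\omega$ and $\bar\epsilon$ as in Corollary 1, independent of all other variables. Elements of $\Theta$ sum to zero, so the centering of $\omega$ plays no role, and
$$\mathrm Ee^{-i\theta\cdot\bar\epsilon}=\Phi(i\theta)\,\mathrm Ee^{-i\theta\cdot\omega}\quad\text{for }\theta\in\Theta.$$
The characteristic function of $\omega$ has no zeros on $\mathbb R^S$. Hence $\mathrm Ee^{-i\theta\cdot\eta}$ equals (4) on $\Theta$ if and only if $\eta+\omega$ and $\zeta+\bar\epsilon$ have projections on $\Theta$ with the same law. Also, Corollary 1 applied conditionally on $\zeta$ gives
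$$\mathrm E\,\mu(u+\omega;G)=\mathrm E\,\mu^0(u+\zeta+\bar\epsilon)\quad\text{for all }u.\tag{10}$$

*Necessity.* If $\eta$ represents the model, the left side of (10) equals $\mathrm E\mu^0(u+\eta+\omega)$. By Lemma 3, the two projections have the same law.

*Sufficiency.* By Bochner's theorem there is a random $\eta\in\Theta$ with transform (4). Let $\psi(u)=\mathrm E\mu^0(u+\eta)-\mu(u;G)$. By (10), $\mathrm E\psi(u+\omega)=0$ for all $u$. Add an independent Gaussian vector to $\omega$ and apply fact (a). This gives $\psi=0$ almost everywhere.

The Lipschitz functions
$$u\mapsto\mathrm E[W^0(u+\eta)-W^0(\eta)]\qquad\text{and}\qquad u\mapsto\mathrm E[W(u+\zeta)-W(\zeta)]$$
thus have the same gradient almost everywhere, so they differ by a constant. The second is differentiable everywhere, with gradient $\mu(u;G)$. Comparing one-sided derivatives, for all $u$ and $v$,
$$\mathrm E\max\{\nu\cdot v:\ \nu\in M_0\text{ is optimal at }u+\eta\}=\mu(u;G)\cdot v .$$
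Apply this to each coordinate vector and its negative. It follows that the optimum is almost surely unique and has mean $\mu(u;G)$. □

### B.4 Proof of Theorem 4

*Part i).* States with $r(x)=0$ have $\theta_X(x)=0$ on $\Theta$, so below $x$ ranges over decision states with $r(x)>0$. For each of them there is a probability vector $b^x$ on $S^*$ such that $\theta_X(x)=r(x)\sum_jb^x_j\theta_j$ on $\Theta$. Put $s^x_j=1+ir(x)\theta_j$. Then, on $\Theta$,
$$\Phi(i\theta)=\prod_{j\in S^*}\frac{\Gamma(1+i\theta_j)}{\prod_x\Gamma(s^x_j)}\ \cdot\ \prod_x\frac{\prod_{j\in S^*}\Gamma(s_j^x)}{\Gamma(\sum_jb^x_js^x_j)}.$$
I show that each factor is positive definite.

For the factors in the first product, convexity gives $e^{y/r}-1\ge(e^y-1)/r$ for $0<r\le1$. Hence
$$\sum_x\frac1{e^{y/r(x)}-1}\le\frac{\sum_xr(x)}{e^y-1}\le\frac1{e^y-1},$$
and fact (c) applies.

For a factor in the second product, drop the superscript $x$ and write it as
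$$\prod_{b_j=0}\Gamma(s_j)\ \cdot\ \prod_{b_j>0}\frac{\Gamma(s_j)}{\Gamma(b_js_j)}\ \cdot\ \frac{\prod_{b_j>0}\Gamma(b_js_j)}{\Gamma(\sum_jb_js_j)}.$$
The first two terms are positive definite by (c), since $1-e^{-y/b_j}\ge1-e^{-y}$. The third is the Dirichlet integral of $\prod_{b_j>0}y_j^{b_js_j-1}$ over a simplex, which is a positive mixture of characters in $\theta$. Theorem 3 now gives the result.

*Part ii).* Divide a maximizer in (5) by $r(x)$. This gives $\theta\in\Theta$ with $\theta>-1$ on $S^*$ and $\theta_X(x)=-1$. Since $1/\Gamma$ is entire, the function
$$s\mapsto\Phi(s\theta)\,\mathrm Ee^{-s\theta\cdot\zeta}$$
is analytic on an open vertical strip containing $0$ and $1$. It vanishes at $s=1$, because of the factor $1/\Gamma(1-s)$. If $\eta$ represented the model, Theorem 3 and fact (b) would give $\mathrm Ee^{-\theta\cdot\eta}=0$, which is impossible. □

### B.5 Proofs of Corollaries 2 and 3

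*Corollary 2.* Let $x$ be the decision state. Each action $a$ yields one pure frequency $\nu_a$. It puts mass $1/\ell_a$ on $(a,x)$ and none on the other actions at $x$. These frequencies are linearly independent. So $M$ is a simplex and every RUM is linear.

As $\theta$ ranges over $\Theta$, the block $\theta(x)$ ranges over the hyperplane orthogonal to $\ell$. The vectors $c$ in the definition of $r(x)$ are therefore $c_a=1-\kappa\ell_a$ with $\kappa\le1/\max_a\ell_a$. Hence $r(x)=n-\sum_a\ell_a/\max_a\ell_a$, and Theorem 4 applies. □

*Corollary 3.* In the definition of $r(x)$ take $c_j=T(x|j)-(1-\delta)\rho(x)$. This gives $\sum_xr(x)\le\delta|A||X|$, which proves the first claim.

For the second, let $N=(|A|-1)|X|$. The family of kernels grows with $\delta$, so we may assume $1/N<\delta<1$. Let $T=(1-\delta)\rho+\delta T'$, where under $T'$ an action $a_0$ always leads to a state $x_2$, and all other actions lead to a state $x_1\ne x_2$. Set
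$$\theta(a,y)=-1\ \text{ for }a\ne a_0,\qquad\theta(a_0,y)=|A|-1+\delta N\big(1\{y=x_2\}-1\{y=x_1\}\big).$$
Then $\theta\in\Theta$ and $\theta_X(x_1)=-\delta N<\min_j\theta_j<0$.

These strict inequalities survive if $T$ is perturbed slightly and $\theta$ is projected on the new $\Theta$. By Lemma 3, the perturbed kernel can be taken non-degenerate and in the same family. Rescaling $\theta$ in (5) gives $r(x_1)>1$, and Theorem 4 applies. □

### B.6 Proof of Theorem 5

Let $n=|A|$, and let $w$ be the inclusive value over $A$. Define
$$U=\{z:w(-z)\le0\},\qquad O=\{z:z\ge0\}.$$
I construct densities $\phi$ and $\phi_F$, with $\phi$ not depending on $F$, such that
$$1_U*\phi_F=1_O*\phi.\tag{11}$$
This says that $\Pr[w(\zeta-z)\le0]=\Pr[\eta\le z]$ for $\zeta\sim\phi_F$ and $\eta\sim\phi$, which is (3) for the action set $A$. Sending coordinates of $q$ to $-\infty$ gives (3) for every subset, so Theorem 2 applies. For singletons it gives $\zeta(a)+\mathrm E\epsilon(a)\overset d=\eta(a)$. This proves the claim on means, because $\phi$ will have mean zero.

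Below, $C$ denotes constants depending only on $n$ and $K$, and $\|\cdot\|$ is the maximum norm.

*Step 1: a signed kernel.* Fix a smooth probability density $\chi$ supported in $[-1,1]^n$, and let $k=1_U*\partial_1\cdots\partial_n\chi$. I claim that
$$|k(z)|\le C(1+\|z\|)^{-2n-3}.\tag{12}$$
Let $m=\mathrm E\|\epsilon\|$, so that $|w(-y)+\min_ay(a)|\le m$. If $|\min_az(a)|>m+1$, then $1_U$ is constant on the cube $z+[-1,1]^n$, and $k(z)=0$.

Since $k$ is bounded, it remains to treat large $z$ with $|\min_az(a)|\le m+1$. Then $\|z\|=z(b)$ for some action $b$. Let $w^b$ be the inclusive value without $b$. For $y$ in the cube, comparing $b$ with an action minimizing $y$ gives
$$0\le w(-y)-w^b(-y)\le\mathrm E\big(2\|\epsilon\|+m+3-\|z\|\big)^+=:d,$$
and the moment bound gives $d\le C\|z\|^{-2n-3}$.

The indicator of $\{w^b(-y)\le0\}$ does not depend on $y(b)$, so its convolution with $\partial_1\cdots\partial_n\chi$ is zero. On the cube it differs from $1_U$ only where $-d\le w^b(-y)\le0$. That part of the cube has volume at most $Cd$, because $w^b(q+t\mathbf 1)=w^b(q)+t$. This proves (12).

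The function $1_U*\chi$ has mixed derivative $k$. It vanishes when some coordinate is below $-m-1$, and it equals one when all coordinates are above $m+1$. Hence
$$1_O*k=1_U*\chi\qquad\text{and}\qquad\hat k(0)=1.$$
By (12), the derivatives of $\hat k$ up to order $n+2$ are bounded by $C$.

*Step 2: dividing by the kernel.* Let $h(z)=(1+\|z\|)^{-n-2}$, so that $h*h\le Ch$. Fix a non-zero even Schwartz function $\psi$ whose Fourier transform has compact support. Let $\phi_1$ be the density proportional to $|\psi|^2*h$. Then $\hat\phi_1$ has compact support, $h/C\le\phi_1\le Ch$, and $\phi_1$ has mean zero.

Let $\beta$ be a smooth, even, compactly supported function equal to one on the support of $\hat\phi_1$. For large $R$ define a real function $e_R$ by
$$\hat e_R(\theta)=\beta(\theta)\Big(\frac1{\hat k(\theta/R)}-1\Big).$$
By Step 1, $\hat e_R$ and its derivatives up to order $n+2$ are bounded by $C/R$. So $|e_R|\le Ch/R$, and therefore $|\phi_1*e_R|\le C\phi_1/R$.

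Fix $R$ large enough, depending only on $n$ and $K$. Then $\phi_1+\phi_1*e_R$ is non-negative, and it integrates to one because $\hat e_R(0)=0$. Define the densities
$$\phi(z)=R^{-n}\phi_1(z/R),\qquad\tilde\phi(z)=R^{-n}(\phi_1+\phi_1*e_R)(z/R),\qquad\phi_F=\chi*\tilde\phi.$$
Fourier transforms show that $k*\tilde\phi=\phi$. Hence
$$1_U*\phi_F=1_U*\chi*\tilde\phi=1_O*k*\tilde\phi=1_O*\phi,$$
which is (11). □
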